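\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\tp}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\Rnr}{\mathbb{R}^{n\times r}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}

\begin{document}

\begin{frontmatter}
\title{A rounding proof of the global exact penalty theorem for binary orthogonal optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xiao, Qian and Pan showed that a feasible binary orthogonal optimization problem admits a global exact penalty on a restricted Stiefel manifold, given by the $\ell_1$-distance from a box. We give a short, self-contained proof of their theorem. One inequality, valid on a whole sphere, bounds the error of sign rounding by the distance from the box. Since the box has finitely many vertices, the triangle inequality then gives the global error bound, and exactness follows. No local error bound, covering argument or external exactness criterion is needed. The same inequality yields their companion theorem on the Moreau envelope, as well as an explicit penalty threshold for the constraints used in hashing.
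\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Fix integers $n\ge r\ge1$ and a vector $v\in\R^n$, and give $\Rnr$ the trace inner product and the Frobenius norm $\|\cdot\|_F$. For a continuously differentiable function $\widetilde f$, consider the problem
\begin{equation}\label{eq:bin}
 \min_{B\in\{-1,1\}^{n\times r}}\widetilde f(B)\quad{\rm s.t.}\quad B\tp B=nI_r,\ \ B\tp v=0.
\end{equation}
In hashing models, such as spectral hashing \cite{WTF}, $v$ is either the all-ones vector $e$ or zero. Write
\[
 c:=\frac1{\sqrt n},\qquad \cB:=\{X\in\Rnr\mid X\tp X=I_r,\ X\tp v=0\},\qquad
 \Lambda:=[-c,c]^{n\times r},\qquad \Gamma:=\cB\cap\Lambda .
\]
The compact set $\cB$ is called the restricted Stiefel manifold. With $f(X):=\widetilde f(\sqrt nX)$, Xiao, Qian and Pan \cite{XQP} recast \eqref{eq:bin} as
\begin{equation}\label{eq:ori}
 f^*:=\min_{X\in\Gamma}f(X).
\end{equation}
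They then replace the box constraint by the entrywise $\ell_1$-distance $h(X)$ from $X$ to $\Lambda$, or by the Moreau envelope of $h$ with parameter $\gamma>0$. For $\rho>0$, this gives the penalty problems
\begin{align}
 &\min_{X\in\cB}\ f(X)+\rho\,h(X),\label{eq:pen}\\
 &\min_{X\in\cB}\ f(X)+\rho\,{\rm env}_{\gamma h}(X).\label{eq:smooth}
\end{align}
Their main theorem \cite[Theorem 1]{XQP} states that, if $\Gamma\ne\emptyset$, problems \eqref{eq:ori} and \eqref{eq:pen} have the same global minimizers whenever $\rho\ge\kappa L_f$. Here $L_f$ is the Lipschitz modulus of $f$ on $\cB$, and $\kappa$ is an error bound constant independent of $f$. The purpose of this paper is to simplify its proof.

\subsection{Our Contributions}

Firstly, we prove this theorem for every real vector $v$, together with the global error bound that supplies $\kappa$. The idea is to compare $X\in\cB$ with its sign rounding $S(X)$, whether or not $S(X)$ is feasible. The error bound is then the chain
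\[
 \dist(X,\Gamma)\ \le\ (1+K)\,\|X-S(X)\|_F\ \le\ (1+K)(2\sqrt{nr}+1)\dist(X,\Lambda),
\]
where $K$ is a maximum of finitely many ratios. The first step is the triangle inequality, and the second uses only $\|X\|_F^2=r$. Both hold at every point of $\cB$.

Secondly, we deduce the exactness theorem for \eqref{eq:smooth} \cite[Theorem 2]{XQP}, with the same local constant, and observe that its growth hypothesis at global minimizers is also necessary.

Thirdly, for $v\in\{0,e\}$ we show that $\rho\ge10\sqrt{nr}\,L_f$ suffices in \eqref{eq:pen}. The global constant in \cite{XQP} comes from a compactness argument and is not explicit. This supplement plays no part in the proof of the main theorem.

\subsection{Related Work}

The closest work is \cite{XQP}; our comparisons and statement numbers refer to its arXiv text. The proof there first shows that the feasible set is discrete (Lemma 6). It obtains an error bound for points of the box near a feasible point (Lemma 7) and extends it to a full neighborhood (Proposition 1). The bound is made global by a finite covering and a cluster point argument (Corollary 2), and exactness is concluded from a criterion of Liu, Bi and Pan \cite{LBP}. Remark 2 of \cite{XQP} indicates another route to the local bound, through tangent cones and metric subregularity, which still leaves the passage to a global bound.

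Our ingredients have precedents. That a sphere and a box can intersect exactly in the sign vectors is well known; see Wu and Ghanem \cite{WG}. For a point of a box, the rounding error is controlled by the deficit in its norm. This appears in Yuan and Ghanem \cite[Lemma 2]{YG}, in Liu et al.\ \cite[Section 4]{LLMSS} and, near a feasible point, in the proof of \cite[Lemma 7]{XQP}. Our inequality \eqref{eq:key} is this estimate applied to the projection of $X$ onto $\Lambda$. Explicit error bounds for Stiefel manifolds with sign constraints are given in \cite{JMWC,CHZ}. The step from an error bound to an exact penalty is the classical argument of \cite[Proposition 2.4.3]{Clarke}, and the compactness step we use for \eqref{eq:smooth} is also standard; see \cite{Dol}.

The simplification lies in using the rounding estimate at all vertices of the box, including the infeasible ones, which removes the local stage from the proof of the main theorem. None of the cited results is assumed below.

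\subsection{Organization}

Section \ref{sec:pre} fixes notation. Section \ref{sec:exact} states the error bound and the two exactness theorems, Section \ref{sec:int} gives the explicit threshold, and Section \ref{sec:conc} concludes. The proofs are collected in \ref{app:proofs}, whose first three subsections form the complete proof of the main theorem.

\section{Preliminaries}\label{sec:pre}

As in the exactness results of \cite{XQP}, we assume that $\Gamma\neq\emptyset$. Of $f$ we require only that
$|f(X)-f(Y)|\le L_f\|X-Y\|_F$ for all $X,Y\in\cB$, which holds for some $L_f$ when $f$ is continuously differentiable. The distance $\dist$ and the projection ${\rm proj}$ refer to the Frobenius norm. We write $\|X\|_1:=\sum_{i,j}|X_{ij}|$, so that $\|X\|_F\le\|X\|_1$. Every $X\in\cB$ has $\|X\|_F^2=r$.

\subsection{Rounding and Clipping}

Let $\cV:=\{-c,c\}^{n\times r}$ be the vertex set of $\Lambda$. With $\sgn(0):=1$, define
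\[
 S(X)_{ij}:=c\sgn(X_{ij}),\qquad P(X)_{ij}:=\min\{|X_{ij}|,c\}\sgn(X_{ij}).
\]
Entry by entry, $S(X)$ is a point of $\cV$ nearest to $X$, and $P(X)$ is the point of $\Lambda$ nearest to $X$. Hence
\begin{equation}\label{eq:dh}
 \dist(X,\Lambda)=\|X-P(X)\|_F\le\|X-P(X)\|_1=h(X).
\end{equation}

\subsection{The Moreau Envelope of $h$}

This subsection is needed only for problem \eqref{eq:smooth}. By definition,
${\rm env}_{\gamma h}(X):=\min_Z\{\frac1{2\gamma}\|Z-X\|_F^2+h(Z)\}$, and the minimization separates over entries. Put $a_{ij}:=\max\{|X_{ij}|-c,0\}$. An optimal $Z_{ij}$ is obtained by moving $X_{ij}$ a distance $t\in[0,a_{ij}]$ toward $[-c,c]$. The cost is $t^2/(2\gamma)+a_{ij}-t$, which is least at $t=\min\{a_{ij},\gamma\}$. Thus
\begin{equation}\label{eq:env}
 {\rm env}_{\gamma h}(X)=\sum_{i,j}\theta(a_{ij}),\qquad
 \theta(a):=\begin{cases}a^2/(2\gamma)&\text{if }0\le a\le\gamma,\\ a-\gamma/2&\text{if }a>\gamma.\end{cases}
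\end{equation}
In particular, the envelope is continuous and nonnegative, and it vanishes exactly on $\Lambda$.

\section{The Global Exactness of Problems \eqref{eq:pen} and \eqref{eq:smooth}}\label{sec:exact}

On the sphere through the vertices of $\Lambda$, entries of modulus below $c$ must be compensated by entries of modulus above $c$. The following lemma quantifies this.

\begin{lemma}\label{lem:round}
If $X\in\Rnr$ and $\|X\|_F^2=r$, then
\[
 \|X-S(X)\|_F\le(2\sqrt{nr}+1)\dist(X,\Lambda),
\]
and the inequality is strict when $X\notin\Lambda$.
\end{lemma}

In particular, $X=S(X)$ for $X\in\Gamma$. So $\Gamma=\cB\cap\cV$ is finite, and \eqref{eq:ori} is problem \eqref{eq:bin} in the variable $X=B/\sqrt n$.

To pass from $\cV$ to $\Gamma$, set
\begin{equation}\label{eq:K}
 K:=\max_{S\in\cV\setminus\cB}\frac{\dist(S,\Gamma)}{\dist(S,\cB)},\qquad
 \kappa:=(1+K)(2\sqrt{nr}+1),
\end{equation}
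with $K:=0$ if $\cV\subset\cB$. There are finitely many ratios, and their denominators are positive because $\cB$ is closed. Thus $\kappa$ is finite and depends only on $n$, $r$ and $v$.

\begin{proposition}\label{prop:eb}
For every $X\in\cB$,
\[
 \dist(X,\Gamma)\le\kappa\dist(X,\Lambda),
\]
and the inequality is strict when $X\notin\Gamma$.
\end{proposition}

The main theorem is a direct consequence.

\begin{theorem}[{\cite[Theorem 1]{XQP}}]\label{thm:main}
For every $X\in\cB$,
\[
 f(X)-f^*+\kappa L_f\,h(X)\ge0 .
\]
Moreover, for every penalty parameter $\rho>0$ with $\rho\ge\kappa L_f$, the global minimizers of \eqref{eq:pen} are exactly those of \eqref{eq:ori}.
\end{theorem}

\begin{remark}\label{rem:local}
Lemma \ref{lem:round} also gives local exactness \cite[Corollary 3]{XQP}. Let $X^*\in\Gamma$ and $X\in\cB$ satisfy $\|X-X^*\|_F<c$. Each $X_{ij}$ is then nonzero and has the sign of $X^*_{ij}$, so $X^*$ is the unique vertex nearest to $X$. Since $X^*\in\Gamma\subset\cV$,
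\begin{equation}\label{eq:near}
 S(X)=X^*\quad\text{and}\quad{\rm proj}_\Gamma(X)=\{X^*\}.
\end{equation}
By Lemma \ref{lem:round} and \eqref{eq:dh}, $f(X)-f(X^*)+(2\sqrt{nr}+1)L_f\,h(X)\ge0$.
\end{remark}

For the smooth problem \eqref{eq:smooth}, we use the hypothesis of \cite{XQP}. Say that the \emph{growth condition} holds at $X^*\in\Gamma$ if there are $L'>0$ and $\delta'>0$ such that
\begin{equation}\label{eq:growth}
 f(X)-f(\overline X)\ge-L'\|X-\overline X\|_F^2
\end{equation}
whenever $X\in\cB$, $\|X-X^*\|_F\le\delta'$ and $\overline X\in{\rm proj}_\Gamma(X)$. The next result contains \cite[Theorem 2]{XQP}. Part (i) applies to any feasible point, and hence to both local and global minimizers of \eqref{eq:ori}.

\begin{theorem}\label{thm:env}
Let $\gamma>0$.
\begin{itemize}
\item[(i)] If the growth condition holds at $X^*\in\Gamma$, then every $X\in\cB$ with $\|X-X^*\|_F<\min\{\delta',\gamma,c\}$ satisfies
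\[
 f(X)-f(X^*)+2L'\gamma(2\sqrt{nr}+1)^2\,{\rm env}_{\gamma h}(X)\ge0 .
\]
\item[(ii)] Problems \eqref{eq:ori} and \eqref{eq:smooth} have the same global minimizers for all sufficiently large $\rho$ if and only if the growth condition holds at every global minimizer of \eqref{eq:ori}.
\end{itemize}
\end{theorem}

\section{An Explicit Threshold for Problem \eqref{eq:pen}}\label{sec:int}

When $v$ has integer entries, a sign matrix that violates a constraint of \eqref{eq:bin} violates it by at least one. This observation can replace the maximum in \eqref{eq:K}.

\begin{proposition}\label{prop:int}
Let $v\in\mathbb Z^n$ and $m:=\max\{1,\|v\|_\infty\}$. If $X\in\cB$ and $h(X)\le1/(5m\sqrt n)$, then $S(X)\in\Gamma$. Moreover, Theorem \ref{thm:main} holds with $10m\sqrt{nr}$ in place of $\kappa$.
\end{proposition}

For $v\in\{0,e\}$ we have $m=1$, which gives the threshold announced in Section \ref{sec:intro}.

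\begin{remark}
The linear dependence on $m$ cannot be avoided. Take $n=4$, $r=1$ and $v=(k,k,k+1,k+1)\tp$ with an integer $k\ge1$. Then $\Gamma=\{(s,-s,t,-t)\tp\mid s,t=\pm\frac12\}$. The point $X:=(k+1,k+1,-k,-k)\tp/\|v\|_2$ lies in $\cB$ and is orthogonal to every point of $\Gamma$. Since $2k+1<\|v\|_2<2k+2$,
\[
 h(X)=\frac{2(k+1)}{\|v\|_2}-1<\frac1{2k+1}.
\]
The function $f(Y):=-\langle X,Y\rangle$ is $1$-Lipschitz and has $f^*=0$, but $f(X)+\rho h(X)<0$ for all $\rho\le2k+1=2m-1$.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have derived the global exact penalty theorem of Xiao, Qian and Pan from one rounding inequality and the finiteness of the vertex set of a box. The proofs of Theorems \ref{thm:main} and \ref{thm:env} use only that $\cB$ is a closed subset of the sphere $\|X\|_F^2=r$ that meets $\Lambda$, so they remain valid under further closed constraints that preserve feasibility. The particular orthogonality and balance constraints enter only in the explicit threshold of Proposition \ref{prop:int}.

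\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:round}}
\begin{proof}
Write $S=S(X)$ and $P=P(X)$. Since $|P_{ij}|\le c$, we have
$c|S_{ij}-P_{ij}|=c^2-c|P_{ij}|\le c^2-P_{ij}^2$.
Summing over all entries and using $nrc^2=r=\|X\|_F^2$ gives
\begin{equation}\label{eq:key}
 \|S-P\|_1\le\sqrt n\,\big(\|X\|_F^2-\|P\|_F^2\big)=\sqrt n\,\langle X+P,X-P\rangle .
\end{equation}
By the triangle and Cauchy--Schwarz inequalities,
\[
 \|X-S\|_F\le\|X-P\|_F+\|P-S\|_1\le\big[1+\sqrt n\,(\sqrt r+\|P\|_F)\big]\dist(X,\Lambda).
\]
Finally, $\|P\|_F\le\|X\|_F=\sqrt r$. If $X\notin\Lambda$, then $\|P\|_F<\sqrt r$ and $\dist(X,\Lambda)>0$, which gives strictness.
\end{proof}

\subsection{Proof of Proposition \ref{prop:eb}}
\begin{proof}
Every $S\in\cV$ satisfies $\dist(S,\Gamma)\le K\dist(S,\cB)$: this is \eqref{eq:K} if $S\notin\cB$, and otherwise $S\in\Gamma$. For $X\in\cB$ and $S=S(X)$, it follows that
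\[
 \dist(X,\Gamma)\le\|X-S\|_F+K\dist(S,\cB)\le(1+K)\|X-S\|_F .
\]
Now apply Lemma \ref{lem:round}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $X\in\cB$, and let $Y$ be a point of $\Gamma$ nearest to $X$. By Proposition \ref{prop:eb} and \eqref{eq:dh},
\[
 f^*-f(X)\le f(Y)-f(X)\le L_f\dist(X,\Gamma)\le\kappa L_f\,h(X).
\]
This is the first assertion. If $\rho>0$, $\rho\ge\kappa L_f$ and $X\notin\Gamma$, the strict form of Proposition \ref{prop:eb} gives
\[
 f^*-f(X)\le(\rho/\kappa)\dist(X,\Gamma)<\rho\,h(X).
\]
Thus $f+\rho h>f^*$ on $\cB\setminus\Gamma$. On $\Gamma$ we have $f+\rho h=f$, with minimum $f^*$. The two sets of minimizers therefore coincide.
\end{proof}

\subsection{Proof of Theorem \ref{thm:env}}
\begin{proof}
Write $\psi={\rm env}_{\gamma h}$.

(i) In \eqref{eq:env} we have $a_{ij}\le|X_{ij}-X_{ij}^*|<\gamma$, so $\dist^2(X,\Lambda)=2\gamma\psi(X)$. By \eqref{eq:near}, \eqref{eq:growth} and Lemma \ref{lem:round},
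\[
 f(X^*)-f(X)\le L'\|X-S(X)\|_F^2\le2L'\gamma(2\sqrt{nr}+1)^2\psi(X).
\]

(ii) Suppose that the growth condition holds at each of the finitely many global minimizers of \eqref{eq:ori}. By (i), there are an open set $U$ containing them and a number $\rho_0>0$ such that
\begin{equation}\label{eq:rho0}
 f^*-f\le\rho_0\psi
\end{equation}
on $\cB\cap U$. The compact set $C:=\{X\in\cB\setminus U\mid f(X)\le f^*\}$ does not meet $\Lambda$, since a point of $C\cap\Lambda$ would be a global minimizer outside $U$. Hence $(f^*-f)/\psi$ is continuous, and so bounded, on $C$. After $\rho_0$ is enlarged, \eqref{eq:rho0} holds on $C$ as well. At all remaining points of $\cB$ its left side is negative, so it holds throughout $\cB$. For $\rho>\rho_0$ we obtain $f+\rho\psi>f^*$ on $\cB\setminus\Gamma$, while $f+\rho\psi=f$ on $\Gamma$. The minimizers therefore coincide.

Conversely, let $X^*\in\Gamma$ minimize \eqref{eq:smooth} for some $\rho>0$. Taking $Z=X^*$ in the definition of the envelope gives, for all $X\in\cB$,
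\[
 f(X)-f(X^*)\ge-\rho\psi(X)\ge-\frac{\rho}{2\gamma}\|X-X^*\|_F^2 .
\]
By \eqref{eq:near}, the growth condition holds at $X^*$ with $L'=\rho/(2\gamma)$ and $\delta'=c/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:int}}
\begin{proof}
Let $X\in\cB$ satisfy $h(X)\le c/(5m)$, and write $S=S(X)$ and $P=P(X)$. Then $|X_{ij}|\le c+h(X)\le6c/5$, so $|X_{ij}+P_{ij}|\le11c/5$. Since $\|X-P\|_1=h(X)$, inequality \eqref{eq:key} gives $\|S-P\|_1\le\frac{11}5h(X)$. Hence
\begin{equation}\label{eq:l1}
 \|X-S\|_1\le\frac{16}5h(X)\le\frac{16c}{25m}.
\end{equation}
Let $x_j$ and $s_j$ denote the columns of $X$ and $S$. Using $x_j\tp v=0$, and $x_i\tp x_j=0$ for $i\ne j$, we obtain
\begin{align*}
 \sqrt n\,|s_j\tp v|&=\sqrt n\,|(s_j-x_j)\tp v|\le m\sqrt n\,\|X-S\|_1\le\frac{16}{25},\\
 n\,|s_i\tp s_j|&=n\,|(s_i-x_i)\tp s_j+x_i\tp(s_j-x_j)|\le\frac{6nc}5\|X-S\|_1\le\frac{96}{125}\qquad(i\ne j).
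\end{align*}
The left sides are nonnegative integers, so they vanish. Each $s_j$ is a unit vector, and therefore $S\in\Gamma$.

Now let $X$ be any point of $\cB\setminus\Gamma$, so that $h(X)>0$. If $h(X)\le c/(5m)$, then $\dist(X,\Gamma)\le\frac{16}5h(X)$ by \eqref{eq:l1}. Otherwise we use $\dist(X,\Gamma)\le2\sqrt r$ and $5m\sqrt n\,h(X)>1$. In both cases,
\[
 \dist(X,\Gamma)<10m\sqrt{nr}\,h(X).
\]
The proof of Theorem \ref{thm:main} uses $\kappa$ only through the inequality $\dist(X,\Gamma)<\kappa h(X)$ on $\cB\setminus\Gamma$, so it applies with this constant.
\end{proof}

\end{document}
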